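# An Exponential Lower Bound for Divergence Policy Iteration with Hard Target Updates and for Natural Policy Gradient with Any Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Divergence regularization keeps each policy close to a target policy, and it underlies natural policy gradient (NPG), soft policy iteration, and divergence-regularized multi-agent actor-critic (DMAC). Known worst-case bounds for these methods grow polynomially with the horizon, while linear programming needs only its logarithm. In this paper, we ask whether tuning can close this gap. We study exact tabular divergence policy iteration from the uniform policy, with hard target updates at arbitrary times. Its coefficient is shared by all states, is arbitrary after each target update, and is not raised between updates. We construct an MDP with $2n+3$ states, $O(n)$ actions, a polynomial-size description, and a discount factor exponentially close to one. On this MDP, every such schedule needs more than $2^{n-2}$ policy evaluations to obtain half of the optimal return. In particular, exact NPG from the uniform policy takes exponentially many iterations for *every* sequence of scalar step sizes, even one chosen with full knowledge of the MDP. The bound also holds in cooperative games with exact linear value decomposition.

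## 1 Introduction

Many reinforcement learning (RL) algorithms improve a policy while penalizing its KL divergence from an earlier one. Su & Lu (2022) organize this idea into two levels in DMAC. The outer level moves a target policy, which is meant to remove the bias of entropy regularization. The inner level, *divergence policy iteration*, solves the regularized problem for a fixed target. They show that the inner level converges, and they truncate it in practice because running it to convergence is too costly. This leaves open how many policy evaluations the scheme needs when it is tuned as well as possible.

There is reason to hope for a polynomial answer. The scheme resembles an interior-point method: the outer level weakens a regularizer, and the inner level takes Newton steps on a smoothed Bellman equation. Interior-point methods solve an MDP in time polynomial in its description, and hence in $\log\frac1{1-\gamma}$. Greedy policy iteration is exponential (Fearnley, 2010), but it is only the limit of infinite step size. That result does not exclude a schedule that mixes short and long steps and so avoids the bad trajectory.

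In this paper, we give one MDP that defeats all schedules at once. We assume exact evaluation, a uniform initial policy, state-independent coefficients, and hard target updates, with the coefficient not raised while the target is fixed. The MDP has $2n+3$ states, and the return stays below half of the optimum for $2^{n-2}$ iterations. Updating the target at every iteration gives NPG with unrestricted step sizes. To our knowledge, this is the first superpolynomial lower bound for NPG that holds for all step-size sequences. The best previous bound of this kind that we know is linear in the number of states (Johnson et al., 2023).

The proof has two ingredients. First, the soft Bellman residual at a state is an accumulated KL divergence between consecutive policies at that state. Second, we give a state actions that copy the advantages of other states, which forces it to accumulate divergence as their residuals grow. Such a state cannot adopt its most valuable action until the states it copies are solved, whatever the step sizes are. Nesting these states produces a binary counter.

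## 2 Related Work

**Regularization.** NPG (Kakade, 2001), soft policy iteration (Haarnoja et al., 2018), and DMAC (Su & Lu, 2022) belong to the family of regularized methods studied by Neu et al. (2017) and Geist et al. (2019). Exact NPG has convergence rates that are polynomial in $1/(1-\gamma)$ (Agarwal et al., 2021). It converges linearly with entropy regularization (Cen et al., 2022) or with growing step sizes (Xiao, 2022). Johnson et al. (2023) obtain the rate $\gamma^k$ with adaptive step sizes. An exponential lower bound for all schedules therefore requires an exponentially long horizon. It is known that KL regularization averages past value functions (Vieillard et al., 2020) and that the log-normalizers of NPG are nonnegative (Agarwal et al., 2021). Our Lemma 1 puts these two facts in the form needed for the two-level scheme.

**Lower bounds.** Fearnley (2010), building on Friedmann (2009), proved that greedy policy iteration is exponential. Hollanders et al. (2012) treated discounted MDPs, and Zhong & Ye (2026) treated deterministic MDPs. From Friedmann and Fearnley we take the idea of a nearly closed loop that has a tiny advantage and a large gain, and that is postponed by distracting actions. Our distractions are copies of other states' advantages, which makes them insensitive to step sizes. The folding that doubles the work at each level is in the spirit of Klee & Minty (1972).

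For policy mirror descent with arbitrary step sizes, Johnson et al. (2023) show that the rate $\gamma^k$ is tight for a number of iterations linear in the number of states. Li et al. (2021) prove an exponential bound for ordinary softmax policy gradient with small constant step sizes, which does not apply to NPG. The recent straight line complexity bound for MDPs (arXiv:2612.34243) concerns interior-point methods, which remain polynomial in the bit length.

## 3 Preliminaries

**MDP.** We consider a finite MDP with state space $\mathcal S$, $N$ actions at every state, transitions $P$, reward $r$, and discount factor $\gamma<1$. We write $V^\pi$ and $V^*$ for the unregularized values. For $v:\mathcal S\to\mathbb R$, let
$$A_v(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)v(s')-v(s).$$
We abbreviate $D_{\rm KL}(\pi(\cdot|s)\,\|\,\pi'(\cdot|s))$ as $D_s(\pi\|\pi')$. The initial policy $\pi_0$ is uniform.

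**Divergence policy iteration.** Iteration $k\ge1$ uses a target policy $\rho_k$, a divergence coefficient $\omega_k>0$, and an optional entropy coefficient $\alpha_k\ge0$. It evaluates $\pi_{k-1}$ by solving
$$\sum_a\pi_{k-1}(a|s)A_{V_k}(s,a)=\omega_kD_s(\pi_{k-1}\|\rho_k)+\alpha_kD_s(\pi_{k-1}\|\pi_0)\tag{1}$$
for $V_k$, and then sets
$$\pi_k(a|s)\propto\rho_k(a|s)^{\omega_k/(\omega_k+\alpha_k)}\exp\Big(\frac{A_{V_k}(s,a)}{\omega_k+\alpha_k}\Big).\tag{2}$$
For $\alpha_k=0$, these are the evaluation and improvement steps of Su & Lu (2022, Lemmas 1 and 2).

**Schedules.** A *schedule* makes one of two moves at each iteration.

- *Update the target.* Set $\rho_k=\pi_{k-1}$. Choose any $\omega_k>0$ and any $\alpha_k\in[0,\alpha_{k-1}]$.
- *Keep the target.* Set $\rho_k=\rho_{k-1}$ and $\alpha_k=\alpha_{k-1}$. Choose any $\omega_k\in(0,\omega_{k-1}]$.

The first move is an update, with any $\alpha_1\ge0$. All choices may depend on the MDP in any way.

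## 4 Method

We begin with the main theorem. We then describe the iterates of an arbitrary schedule, build the MDP, and show that its levels must wait for one another. The proofs are collected in Appendix A.

**Theorem 1 (Exponential Lower Bound).** *For every $n\ge2$, there is an MDP with $2n+3$ states, $8n+8$ actions, rewards in $\{0,1\}$, and a start state $u$ with the following properties. Its discount factor and transition probabilities are rationals of $O(n^2\log n)$ bits, and $(1-\gamma)V^*(u)\ge0.95$. For every schedule as defined in Section 3,*
$$(1-\gamma)V^{\pi_k}(u)\le\tfrac13\qquad\text{for all }0\le k\le2^{n-2}.$$

Multiplying $r$, $\omega_k$, and $\alpha_k$ by the same positive constant does not change the policies. From here through Appendix A.7, we therefore take rewards in $[0,1-\gamma]$, so that values lie in $[0,1]$.

### 4.1 Accumulated Divergence

The following lemma holds in every such MDP. It is all we need to know about the schedule.

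**Lemma 1 (Accumulated Divergence).** *There are numbers $0=\beta_0<\beta_1\le\beta_2\le\cdots$ and functions $v_k,L_k,R_k$ on $\mathcal S$, with $v_0=L_0=R_0=0$, such that for $k\ge1$,*
$$\log\big(N\pi_k(a|s)\big)=\beta_kA_{v_k}(s,a)-R_k(s),\tag{3}$$
$$\beta_k\sum_a\pi_{k-1}(a|s)A_{v_k}(s,a)=L_k(s)+D_s(\pi_{k-1}\|\pi_0),\tag{4}$$
$$R_k(s)=L_k(s)+D_s(\pi_{k-1}\|\pi_k),\tag{5}$$
$$L_k=\lambda_kL_{k-1}\quad\text{or}\quad L_k=\lambda_kR_{k-1},\qquad\text{for a scalar }\lambda_k\in[0,1].\tag{6}$$
*Moreover, $0\le L_k\le R_k$ and $0\le v_k\le1$.*

Equation (3) also holds for $k=0$. It says that $R_k/\beta_k$ is the soft Bellman residual of $v_k$, and it gives, for every action $a$,
$$\beta_kA_{v_k}(s,a)-\log N\le R_k(s)\le\max_{a'}\beta_kA_{v_k}(s,a').\tag{7}$$
By (3), an action with a small advantage cannot become likely while the residual is large. By (5), every change of the policy adds to the residual.

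### 4.2 The Construction

**States.** There is an absorbing goal $g$ with reward $1-\gamma$ and an absorbing sink $b$. Each has $N$ identical actions, and all rewards outside $g$ are zero. The other states are arranged in levels. Level $i$ consists of $x_i$ and $y_i$ for $1\le i\le n$, and level $n+1$ consists of $u$.

**Constants.** Let $N=8n+8$ and $\Lambda=2^nN^4$. For $1\le i\le n+1$, define
$$q_i=N^{-(n+1-i)},\qquad h_i=(4N)^{-(n+1-i)},\qquad p_i=\Big(\frac{q_1h_1}{16\Lambda}\Big)^i.$$
Let $\gamma=1-p_{n+1}/N$, and let $\varepsilon_i=\Lambda p_{i+1}$ for $1\le i\le n$. Since $\varepsilon_i=q_1h_1p_i/16$, the $\varepsilon_i$ decrease with $i$, and
$$\varepsilon_i\le p_ih_i/16,\qquad\varepsilon_j\le q_ih_i/16\qquad(1\le i,j\le n).\tag{8}$$

**Inputs and outputs.** All quantities below are linear forms in the variables $v(s)$, $s\ne b$. Define the baseline $z$, the excess $o_w$ of a state $w$, and the output $O_i$ of level $i\le n$ by
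$$z=\frac1N\sum_{s\ne b}v(s),\qquad o_w=v(w)-z,\qquad O_i=o_{x_i}+o_{y_i}.$$
Each level receives its input from the level above:
$$\Delta_n=-h_nv(g),\qquad\Delta_{i-1}=\frac1N\Big(O_i-\frac{h_i}2v(g)\Big)\quad(2\le i\le n).\tag{9}$$
The two states of a level have opposite inputs, $d_{x_i}=\Delta_i$ and $d_{y_i}=-\Delta_i$.

**Signals.** A state $w$ of level $i$ owns two *signals* of level $i$:
$$\psi_w=-q_io_w,\qquad\varphi_w=\begin{cases}p_i(d_w-o_w),&i\le n,\\[2pt] p_{n+1}\big((1-\frac1N)v(g)-v(u)\big),&w=u.\end{cases}$$

**Actions.** We specify each action of $w$ by its advantage $A_v(w,a)$ for functions $v$ with $v(b)=0$.

| Action at $w$ | Advantage |
|---|---|
| the *commit* action | $\varphi_w$ |
| a *copy exit* $a_\sigma$ for each signal $\sigma$ of a lower level | $(\psi_w+\sigma)/2$ |
| *plain exits*, filling the remaining slots up to $N$ | $\psi_w$ |

There are at most $4n$ copy exits, so every such state has a plain exit.

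**Proposition 1.** *These advantages are realized by an MDP with discount factor $\gamma$, whose data are rationals of $O(n^2\log n)$ bits. If $0\le v\le1$ and $w$ has level $i$, then $\varphi_w(v)\le p_i\le q_i$ and $\psi_w(v)\le q_i$.*

Two features of the table drive the proof. Every signal is the advantage of an action of its owner. Every advantage at level $i$ is the average of two signals, possibly equal, of level at most $i$.

### 4.3 Waiting for Lower Levels

We say that $w$ is *committed* at time $k$ if $\pi_k$ gives its commit action probability greater than $1/2$. No state is committed at time $0$. If $w$ has level $i$ and is committed at time $k$, then (3) and $\log(N/2)>1$ give
$$\beta_kp_i\ge\beta_k\varphi_w(v_k)>R_k(w)+1.\tag{10}$$
So commitment requires a very small residual at $w$. The next lemma shows that an uncommitted state inherits a fixed fraction of the residual that arises below it.

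**Lemma 2 (Divergence Transfer).** *Let $w$ have level $i\ge2$, and let $M_k$ be the maximum of $\beta_k\sigma(v_k)$ over the signals $\sigma$ of level less than $i$. If $w$ is not committed at any of the times $k_0,\dots,k-1$, then*
$$R_k(w)\ge\frac{M_k-M_{k_0}}{4N^2}-2(k-k_0)\log N.$$

The error term counts iterations and does not depend on the step sizes. This is why one MDP works for all schedules.

For $1\le i\le n$, call a time $k\ge1$ *$i$-settled* if $1/\beta_k\le\varepsilon_i$ and $\sigma(v_k)\le\varepsilon_i$ for every signal of level at most $i$. An $i$-settled time is also $j$-settled for $1\le j<i$.

**Lemma 3 (First Commitment).** *Let $w$ have level $i\ge2$. Suppose that $k_0=0$, or that $i\le n$ and $k_0$ is $i$-settled. Suppose also that $k_0<k\le2^n$, and that $w$ is committed at time $k$ but at none of $k_0,\dots,k-1$. Then $k$ is $(i-1)$-settled. If $i\le n$, then also $O_i(v_k)\le h_i/4$.*

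In contrast, a settled level has a large output whenever its input is large, whichever sign the input has.

**Lemma 4 (Settled Levels).** *Suppose that $k$ is $i$-settled and $|\Delta_i(v_k)|\ge h_i$. Then $O_i(v_k)\ge3h_i/4$. The state of level $i$ with positive input is committed at time $k$, and the other state is not.*

### 4.4 Doubling

An *$i$-crossing* is a pair of $i$-settled times $k_0<k_1$ such that $\Delta_i\ge h_i$ at one of $v_{k_0},v_{k_1}$ and $\Delta_i\le-h_i$ at the other. During a crossing, a state of level $i$ must commit. By the last two lemmas, the output of level $i$ goes from high to low and back, and the lower levels are settled at all three times. One crossing therefore forces two crossings of the level below.

**Lemma 5 (Doubling).** *Every $i$-crossing $(k_0,k_1)$ with $k_1\le2^n$ satisfies $k_1-k_0\ge2^{i-1}$.*

The start state has a low value until it commits, and it cannot commit before an $(n-1)$-crossing is complete. This gives Theorem 1.

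## 5 Consequences for Existing Methods

### 5.1 Single-Agent Methods

Each row of the following table is a schedule, so Theorem 1 applies to it.

| Method, started from the uniform policy | Target | Coefficients |
|---|---|---|
| NPG, $\pi_k\propto\pi_{k-1}\exp(\eta_kQ^{\pi_{k-1}})$ | always updated | any $\eta_k=1/\omega_k>0$; $\alpha_k=0$ |
| Entropy-regularized NPG | always updated | any $\omega_k>0$; nonincreasing $\alpha_k$ |
| Soft policy iteration with annealing | kept at $\pi_0$ | nonincreasing temperature $\omega_k$; $\alpha_k=0$ |
| Iteration (3) of Su & Lu (2022), with warm-started inner loops of any finite lengths | updated after each inner loop | any $\omega$ for each inner loop; $\alpha_k=0$ |

Thus none of these methods has an iteration bound polynomial in $|\mathcal S|$, $N$, and $\log\frac1{1-\gamma}$, even for reaching half of the optimal return. For NPG, this includes exact line search and every adaptive rule for a scalar step size.

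The exponent in Theorem 1 is optimal in the number of states, up to a logarithmic factor. This follows from the usual termination argument for policy iteration.

**Proposition 2.** *For every MDP as in Section 3 and every $\epsilon>0$, some schedule yields an $\epsilon$-optimal policy after $N^{|\mathcal S|}$ iterations.*

### 5.2 Cooperative Games

Su & Lu (2022, Lemma 3) show that agents can improve their policies separately when the Q-function has a linear value decomposition. The lower bound persists in this favorable case.

**Corollary 1.** *For every $m\ge1$ and $n\ge2$, there is a fully observable cooperative game with $m$ agents, $2n+3$ states, and $8n+8$ actions per agent in which the value bounds of Theorem 1 hold for every schedule. All Q-functions of this game have an exact linear value decomposition, and all iterates are product policies.*

## 6 Conclusion

We have shown that exact divergence policy iteration from the uniform policy can need exponentially many evaluations under every schedule of Section 3. In particular, no choice of scalar step sizes makes exact NPG from the uniform policy a polynomial-time algorithm for MDPs with unrestricted discount factors.

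The theorem does not cover state-dependent coefficients or raising $\omega$ while the target is fixed. It also does not cover the moving-average target used in the implementation of DMAC, to which Lemma 1 does not apply. Whether a moving-average target can give a polynomial bound remains open.

## A Proofs

### A.1 Lemma 1

*Proof.* We use induction on $k$. The target is $\rho_k=\pi_j$, where $j+1\le k$ is the time of the latest target update. Let $\zeta_k=\omega_k/(\omega_k+\alpha_k)$, and define
$$\beta_k=\frac{1+\omega_k\beta_j}{\omega_k+\alpha_k},\qquad v_k=\frac{V_k+\omega_k\beta_jv_j}{1+\omega_k\beta_j},\qquad L_k=\zeta_kR_j.$$
Since $A_v$ is affine in $v$, equation (3) at time $j$ gives
$$\beta_kA_{v_k}=\frac{A_{V_k}}{\omega_k+\alpha_k}+\zeta_k\beta_jA_{v_j}=\frac{A_{V_k}}{\omega_k+\alpha_k}+\zeta_k\log(N\rho_k)+L_k.\tag{11}$$
Comparing with (2) shows that $\pi_k\propto\exp(\beta_kA_{v_k})$. We define $R_k$ as the normalizer in (3).

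Average (11) over $\pi_{k-1}$, and use (1) together with
$$\sum_a\pi_{k-1}(a|s)\log(N\rho_k(a|s))=D_s(\pi_{k-1}\|\pi_0)-D_s(\pi_{k-1}\|\rho_k).$$
The terms with $D_s(\pi_{k-1}\|\rho_k)$ cancel, which gives (4). Averaging (3) over $\pi_{k-1}$ and substituting (4) gives (5).

The $\alpha_k$ are nonincreasing, so the definition of $\beta_k$ gives $\alpha_k\beta_j\le1$ and $\alpha_k\beta_k\le1$ by induction. Also,
$$\beta_k=\beta_j+\frac{1-\alpha_k\beta_j}{\omega_k+\alpha_k}.$$
If the target is updated, then $j=k-1$, so $\beta_k\ge\beta_{k-1}$ and $L_k=\zeta_kR_{k-1}$. If it is kept, then $j$ and $\alpha$ are unchanged and $\omega$ does not increase. Hence $\beta_k\ge\beta_{k-1}$, $\zeta_k\le\zeta_{k-1}$, and $L_k=(\zeta_k/\zeta_{k-1})L_{k-1}$. This proves (6). Together, (5) and (6) give $0\le L_k\le R_k$ and $L_{k+1}\le R_k$.

It remains to bound $v_k$. For every policy $\pi$,
$$\sum_a\pi(a|\cdot)A_v(\cdot,a)=(I-\gamma P^\pi)(V^\pi-v),$$
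and $(I-\gamma P^\pi)^{-1}$ has nonnegative entries. So (4) gives $v_k\le V^{\pi_{k-1}}\le1$ and $v_1=V^{\pi_0}\ge0$. For $k\ge1$, equations (3) and (4) give
$$\sum_a\pi_k(a|s)A_{v_k}(s,a)=\frac{R_k(s)+D_s(\pi_k\|\pi_0)}{\beta_k}\ge\frac{L_{k+1}(s)+D_s(\pi_k\|\pi_0)}{\beta_{k+1}}=\sum_a\pi_k(a|s)A_{v_{k+1}}(s,a).$$
Therefore $v_{k+1}\ge v_k\ge0$. ∎

### A.2 Proposition 1

*Proof.* There are $2n+2=N/4$ states other than $b$, so the coefficients of $z$ sum to $1/4$. By (9), every coefficient of every $\Delta_i$ lies in $[-1/N,1/N]$. Thus $z+d_w$ has nonnegative coefficients with sum at most $1/2$.

It follows that every signal owned by a state $w$ of level $i$ has the form $t\,(\nu(v)-v(w))$. Here $\nu$ has nonnegative coefficients with sum at most $1-1/N$. The rate $t$ is $p_i$ for $\varphi_w$ and $q_i$ for $\psi_w$, and $p_{n+1}\le p_i\le q_1\le q_i\le1$. This proves the upper bounds on the signals.

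Next we check that $v(w)+A_v(w,a)$ has nonnegative coefficients. This is immediate for the commit action and the plain exits. Consider a copy exit $a_\sigma$, where $\sigma$ is owned by a state $s$ of level $j<i$. The only coefficient of $\sigma$ that can be negative is that of $v(s)$, which is at least $-q_j\ge-q_i/N$. It is offset by the coefficient $q_i/N$ of $v(s)$ in $\psi_w$.

The coefficients of each signal sum to at most $-p_{n+1}/N$. Hence those of $v(w)+A_v(w,a)$ sum to at most $\gamma$. Divide them by $\gamma$ to define $P(s'|w,a)$ for $s'\ne b$, and send the remaining probability to $b$. Finally, $1/p_1$ is an integer of $O(n\log n)$ bits, which gives the bound on the bit length. ∎

We record two facts for later use.

*Absorbing states.* At $g$ and $b$, all actions are identical, so the policies stay uniform. By (5) and (6), $L_k=R_k=0$ there. Then (4) gives $v_k(g)=1$ and $v_k(b)=0$ for $k\ge1$. So the table of advantages applies to $v_k$.

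*Excess of an uncommitted state.* Let $w$ have level $i$, let $0\le v\le1$ with $v(b)=0$, and suppose that all signals of lower levels are at most $\varepsilon$ at $v$, where $\varepsilon\ge0$. Suppose that a policy $\pi$ gives the exits of $w$ total probability at least $1/2$, and that $\sum_a\pi(a|w)A_v(w,a)\ge0$. Then
$$q_io_w(v)\le\varepsilon+4p_i.\tag{12}$$
Otherwise $\psi_w(v)<-\varepsilon-4p_i$, and every exit has advantage at most $(\psi_w(v)+\varepsilon)/2<-2p_i$. The commit action has advantage at most $p_i$, so the average would be negative.

### A.3 Lemma 2

*Proof.* Throughout, $\sigma$ ranges over the signals of level less than $i$. Let $c=1/(4N^2)$, and let $\bar L_j$ and $\bar R_j$ be the maxima of $L_j$ and $R_j$ over the states of level less than $i$. Every advantage at such a state is an average of two of these signals. So (7) gives
$$0\le\bar L_j\le\bar R_j\le M_j.\tag{13}$$

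*Step 1: one iteration.* Suppose that $w$ is not committed at time $j-1$. We claim that at least one of the following inequalities holds:
$$R_j(w)\ge L_j(w)+c(M_j-\bar L_j)-2\log N,\tag{14}$$
$$R_j(w)\ge cM_j-\log N.\tag{15}$$
Entropy is at most $\log N$, so (5) gives
$$R_j(w)\ge L_j(w)+\sum_a\pi_{j-1}(a|w)\log\frac1{\pi_j(a|w)}-\log N,\tag{16}$$
where every term of the sum is nonnegative. Define
$$e_\sigma=\exp\Big(\frac{\beta_{j-1}\sigma(v_{j-1})-M_{j-1}}2\Big)\in(0,1],\qquad G_\sigma=M_j-\beta_j\sigma(v_j)\ge0.$$
Comparing $a_\sigma$ with the most likely copy exit at time $j$ shows that
$$\log\frac1{\pi_j(a_\sigma|w)}\ge\frac{G_\sigma}2.$$
Since $w$ is not committed at time $j-1$, its most likely exit at that time has probability at least $1/(2N)$.

*Case 1: $\beta_{j-1}\psi_w(v_{j-1})\le M_{j-1}$.* Let $\sigma^*$ attain $M_{j-1}$. Then $a_{\sigma^*}$ is a most likely exit, so $\pi_{j-1}(a_\sigma|w)\ge e_\sigma/(2N)$ for all $\sigma$. By (16),
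$$R_j(w)\ge L_j(w)+\frac1{4N}\sum_\sigma e_\sigma G_\sigma-\log N.\tag{17}$$
Let $s$ be the owner of $\sigma^*$, so that $s$ has an action with advantage $\sigma^*$. Any action $a$ of $s$ has advantage $(\sigma_1+\sigma_2)/2$ for two signals of level less than $i$. Comparing these two actions gives $\pi_{j-1}(a|s)\le e_{\sigma_1}e_{\sigma_2}$. Therefore
$$\pi_{j-1}(a|s)\big(M_j-\beta_jA_{v_j}(s,a)\big)\le e_{\sigma_1}e_{\sigma_2}\frac{G_{\sigma_1}+G_{\sigma_2}}2\le\sum_\sigma e_\sigma G_\sigma.$$
Sum over the $N$ actions of $s$, and use (4) with $D_s(\pi_{j-1}\|\pi_0)\le\log N$. This gives
$$M_j-\bar L_j-\log N\le N\sum_\sigma e_\sigma G_\sigma.$$
Substituting into (17) proves (14).

*Case 2: $\beta_{j-1}\psi_w(v_{j-1})>M_{j-1}$.* Now a plain exit $a$ is a most likely exit, so $\pi_{j-1}(a|w)\ge1/(2N)$. Let $\Psi=\beta_j\psi_w(v_j)$. If $\Psi\ge M_j/2$, then (7) gives $R_j(w)\ge M_j/2-\log N$. Otherwise, comparing $a$ with the most likely copy exit at time $j$ gives
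$$\log\frac1{\pi_j(a|w)}\ge\frac{M_j-\Psi}2\ge\frac{M_j}4,$$
and (16) gives $R_j(w)\ge M_j/(8N)-\log N$. Both bounds imply (15).

*Step 2: induction.* Let $E_j=cM_{k_0}+2(j-k_0)\log N\ge0$. We show that for $k_0\le j\le k$,
$$L_j(w)\ge c\bar L_j-E_j,\qquad R_j(w)\ge cM_j-E_j.\tag{18}$$
For $j=k_0$, both right-hand sides are nonpositive by (13).

Suppose that (18) holds at time $j-1$. By (13), we also have $R_{j-1}(w)\ge c\bar R_{j-1}-E_{j-1}$. Hence, in either alternative of (6),
$$L_j(w)\ge c\bar L_j-\lambda_jE_{j-1}\ge c\bar L_j-E_{j-1}.$$
This proves the first inequality at time $j$. Substituting it into (14) proves the second, and (15) implies the second directly. At $j=k$, the second inequality is the lemma. ∎

### A.4 Lemma 3

*Proof.* Define $M_j$ as in Lemma 2. Either $M_{k_0}=0$, or $M_{k_0}\le\beta_{k_0}\varepsilon_i\le\beta_kp_i$ by (8). By (10), $R_k(w)\le\beta_kp_i$ and $1\le\beta_kp_i$. Lemma 2 therefore gives
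$$M_k\le\beta_kp_i\big(1+4N^2+8N^2k\log N\big)\le\beta_k\Lambda p_i=\beta_k\varepsilon_{i-1},$$
where we used $k\le2^n$ and $N\ge24$. Also $1/\beta_k\le p_i\le\varepsilon_{i-1}$. So $k$ is $(i-1)$-settled.

Now let $i\le n$, and evaluate all linear forms at $v_k$. By (4), we can apply (12) with $\pi=\pi_{k-1}$. This gives
$$q_io_w\le\varepsilon_{i-1}+4p_i\le2\varepsilon_{i-1}.$$
The commit action is the most likely action of $w$ at time $k$, so $-q_io_w=\psi_w\le\varphi_w\le p_i$. By (10), $\varphi_w>0$, and hence
$$d_w>o_w\ge-p_i/q_i.$$

Let $w'$ be the other state of level $i$. Since $R_k(w')\ge0$, inequality (7) shows that some action of $w'$ has a nonnegative advantage. If it is the commit action, then $o_{w'}\le d_{w'}=-d_w<p_i/q_i$. If it is an exit, then $\psi_{w'}\ge-\varepsilon_{i-1}$. In both cases, $q_io_{w'}\le\varepsilon_{i-1}$. By (8), $O_i\le3\varepsilon_{i-1}/q_i\le h_i/4$. ∎

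### A.5 Lemma 4

*Proof.* Evaluate all linear forms at $v_k$. For each state $w$ of level $i$, we have $\varphi_w,\psi_w\le\varepsilon_i$. By (8),
$$o_w\ge\max(d_w,0)-h_i/16.$$
Summing over the two states gives $O_i\ge|\Delta_i|-h_i/8\ge3h_i/4$.

If $d_w\le-h_i$, then $\varphi_w<0$, so $w$ is not committed by (10).

If $d_w\ge h_i$, then $\psi_w\le-15q_ih_i/16$. Every exit of $w$ then has advantage at most $(\psi_w+\varepsilon_i)/2\le-7q_ih_i/16$. We have $\beta_k\ge1/\varepsilon_i\ge16/(q_ih_i)$ and $R_k(w)\ge0$. By (3), each exit has probability at most $e^{-7}/N$. So $w$ is committed. ∎

### A.6 Lemma 5

*Proof.* The claim is immediate for $i=1$. Let $i\ge2$. Since $v_k(g)=1$ and $h_{i-1}=h_i/(4N)$, equation (9) gives, for every $k\ge1$,
$$O_i(v_k)\ge\tfrac34h_i\ \Rightarrow\ \Delta_{i-1}(v_k)\ge h_{i-1},\qquad O_i(v_k)\le\tfrac14h_i\ \Rightarrow\ \Delta_{i-1}(v_k)\le-h_{i-1}.\tag{19}$$

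Let $w$ be the state of level $i$ whose input is negative at $k_0$ and positive at $k_1$. By Lemma 4, $w$ is committed at $k_1$ but not at $k_0$, and $O_i\ge3h_i/4$ at both times. Let $k$ be the first time after $k_0$ at which $w$ is committed. By Lemma 3, $k$ is $(i-1)$-settled and $O_i(v_k)\le h_i/4$. In particular, $k<k_1$.

By (19), both $(k_0,k)$ and $(k,k_1)$ are $(i-1)$-crossings. By induction, each has length at least $2^{i-2}$. ∎

### A.7 Theorem 1

*Proof.* Suppose that $u$ is first committed at a time $K\le2^{n-2}$. By Lemma 3 with $k_0=0$, the time $K$ is $n$-settled. We have $\Delta_n(v_K)=-h_n$, so Lemma 4 shows that $y_n$ is committed at $K$ and that $O_n(v_K)\ge3h_n/4$.

Let $k\in[1,K]$ be the first time at which $y_n$ is committed. By Lemma 3 with $k_0=0$, the time $k$ is $(n-1)$-settled and $O_n(v_k)\le h_n/4$. Hence $k<K$, and $(k,K)$ is an $(n-1)$-crossing by (19). Lemma 5 gives $K\ge k+2^{n-2}$, a contradiction.

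So $u$ is not committed at any time $k\le2^{n-2}$. Fix such a time, and let $V=V^{\pi_k}$. Then $0\le V\le1$, $V(b)=0$, and $\sum_a\pi_k(a|u)A_V(u,a)=0$. By Proposition 1, every signal of level at most $n$ is at most $q_n=1/N$ at $V$. Since $q_{n+1}=1$, inequality (12) gives
$$V(u)\le z(V)+\frac1N+4p_{n+1}\le\frac14+\frac1{24}+\frac1{24}=\frac13.$$

A policy that always commits at $u$ has $\varphi_u=0$ at its own value function. Its value at $u$ is therefore $1-1/N>0.95$. Rescaling the reward at $g$ from $1-\gamma$ to $1$ gives the theorem. ∎

### A.8 Proposition 2

*Proof.* Let $K=N^{|\mathcal S|}$. Keep the target at $\pi_0$, with $\alpha_k=0$ and a constant $\omega$. Consider any limit point $(\bar\pi_0,\dots,\bar\pi_K)$ of the iterates as $\omega\to0$. The divergences in (1) are at most $\log N$, so each $\bar\pi_k$ with $k\ge1$ is supported on the greedy actions for $V^{\bar\pi_{k-1}}$.

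Let $\mu_k$ be a deterministic policy that minimizes the value at all states of the MDP restricted to the support of $\bar\pi_k$. The policy improvement theorem gives
$$V^{\bar\pi_{k-1}}\le V^{\mu_k}\le V^{\bar\pi_k},$$
and the first inequality is strict at some state unless $\bar\pi_{k-1}$ is optimal. If $\bar\pi_K$ were not optimal, then $\mu_1,\dots,\mu_K$ would be $K$ distinct suboptimal deterministic policies, which is impossible. So every limit point of $\pi_K$ is optimal. By compactness, $\pi_K$ is $\epsilon$-optimal for small enough $\omega$. ∎

### A.9 Corollary 1

*Proof.* Assign each state of the MDP to one of the $m$ agents, and let the transition at that state depend only on this agent's action. At each state, every Q-function, regularized or not, then depends on one agent's action only. It is therefore linearly decomposed.

By induction on (1) and (2), the joint policy and the target are products in which all other agents are uniform at that state. These agents contribute nothing to the divergences. The controlling agent's policy thus follows exactly the iterates of the MDP, and Theorem 1 applies. ∎
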